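\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\TGAN}{\textsc{Tail-GAN}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PG}{\mathbb{P}_{\nabla G}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\VaR}{\mathrm{VaR}_\alpha}
\newcommand{\ES}{\mathrm{ES}_\alpha}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

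\title{\textbf{Tail Risk from Finitely Many Scenarios:\\
A Short Proof of Universal Approximation for \TGAN}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scenario generator used in risk management should reproduce the tail risk of
the strategies it is meant to evaluate. Cont, Cucuringu, Xu and Zhang proved
that the gradient of a ReLU network can do so to any accuracy $\eps$, for
Value-at-Risk (VaR), Expected Shortfall (ES) and H\"older continuous risk
measures. We give a short, self-contained proof of their theorem, including all
its bounds on network size. We match finitely many expectations exactly instead
of sampling from the target, so no concentration inequality or convergence rate
for empirical measures is needed. The argument also gives smaller networks under
weaker assumptions. For the VaR and ES of $K$ strategies, one network of width
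$9K$ and depth $\lceil\log_2(3K+1)\rceil$ suffices, however small $\eps$ is.
For $\kappa$-H\"older risk measures, width $\OO(K\eps^{-1/\kappa})$ suffices in
every dimension.
\end{abstract}

\tableofcontents

\section{Expressive power of scenario generators}

The risk of a dynamic portfolio is usually computed by running its trading
strategy through simulated price paths. When the paths come from a neural
network, one should first ask whether any choice of weights gives the right risk
figures, and how large the network has to be.

\citet{cont} answer this question in the main theoretical result of their paper
on \TGAN. They fix a set of benchmark strategies and show that noise, passed
through the gradient of a ReLU network, can reproduce the risk of these
strategies to any accuracy. Their Theorem~3.4 treats Value-at-Risk (VaR) and
Expected Shortfall (ES). Their Theorem~3.7 treats risk measures that are
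H\"older continuous in the Wasserstein distance.\footnote{Numbering refers to
the version of \citet{cont} dated May 11, 2025.}

Their proof replaces the target distribution by an empirical measure, and then
generates that measure with the optimal transport construction of \citet{lu}.
Each risk criterion calls for its own estimate of the sampling error: a
concentration inequality for quantiles \citep[Proposition~2]{kolla}, a modified
concentration inequality for ES under heavy tails
\citep[Theorem~4.1]{prashanth}, and a Wasserstein convergence rate for unbounded
distributions \citep[Theorem~3.1]{lei}.

\subsection{Contributions}

An existence theorem leaves us free to choose the scenarios and their
probabilities. By elementary convexity, $m+1$ weighted scenarios reproduce any
$m$ expectations without error. It remains only to name a few expectations that
control the risk measure.

\paragraph{A simpler proof.}
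Three expectations per strategy control both VaR and ES. A histogram and one
moment control all H\"older risk measures. The three sampling estimates therefore
drop out of the proof. We keep the maximum of affine functions used by
\citet{cont}, and obtain it directly from a first-order condition, without
transport duality. Besides basic facts on integrals, quantiles and the
Wasserstein metric, the only result we use without proof is the separation of a
point from a convex set in finite dimension.

\paragraph{Stronger conclusions.}
For VaR and ES, a single network serves both criteria and all strategies, and its
size is independent of the accuracy. The profit and loss (PnL) of each strategy
need only be integrable. For H\"older risk measures, the exponent in the width no
longer depends on the dimension or on the order of the available moment.

\subsection{Related literature}

The tools we combine are known. Exact matching of expectations by a finitely
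supported measure is the theorem of \citet{richter}, often named after
Tchakaloff. We include its standard proof by separation and Carath\'eodory's
reduction; see \citet{bayer}. The variational construction of a maximum of
affine functions with prescribed cell masses appears in \citet{aha} and
\citet{gu}. \citet{lu} turned it into a ReLU generator. Our objective function
is the one used there and in \citet{cont}, up to sign, an additive constant and
a shift of variables. For generators given by a network rather than its
gradient, see \citet{yang}.

Two uses of Richter's theorem are especially close to ours. The preprint
\citep[Section~2.3]{pairwise}, on bounds for portfolio tail risk, replaces a law
by atoms while preserving the ES of finitely many losses. It matches a tail mass
and an expected excess for each loss, and our treatment of ES is a variant of the
same idea. The underlying formula for ES is found in \citet{acerbi} and
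\citet{ru}. \citet{alfonsi} match test functions of the marginals in a transport
problem, and obtain a number of atoms linear in the number of marginals. Here the
strategy PnLs play the role of marginals.

Our histogram comes from the companding method of \citet{bennett}, and its error
bound is a form of Pierce's lemma in quantization theory; see \citet{graf}. What
we add is the assembly of these tools into a proof of the \TGAN{} theorem, with
the resulting size bounds.

\subsection{Outline}

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:main} states the
results and deduces from them Theorems~3.4 and~3.7 of \citet{cont}.
Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app} contains the
proofs.

\section{Tail risk measures and generator networks}\label{sec:setting}

\subsection{Tail risk measures}

Price paths of $M$ assets at $T$ dates form a Borel set $\Omega\subset\R^d$,
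where $d=MT$. The target distribution is a probability measure $\PP_r$ on
$\Omega$. The PnLs of the benchmark strategies are Borel functions
$\Pi^1,\dots,\Pi^K:\Omega\to\R$.

For a Borel function $X:\Omega\to\R$ and a probability measure $\PP$ on $\Omega$,
write $X\#\PP$ for the law of $X$, and $q(u)=\inf\{x:\PP(X\le x)\ge u\}$ for its
quantile function. Recall that $q$ is nondecreasing, that it has law $X\#\PP$
under Lebesgue measure on $(0,1)$, and that
\begin{equation}\label{eq:quantile}
q(u)\le x\quad\Longleftrightarrow\quad u\le\PP(X\le x).
\end{equation}
For integrable $X$ and $\alpha\in(0,1)$, we follow the sign convention of
\citet{cont}:
\[
\VaR(X,\PP)=q(\alpha),\qquad \ES(X,\PP)=\frac1\alpha\int_0^\alpha q(u)\dd u .
\]
For a general functional $\rho$ of the law, we write
$\rho(X,\PP)=\rho(X\#\PP)$. The Wasserstein metric $\W(\mu,\nu)$ is the infimum
of $\E|X-Y|$ over all couplings $X\sim\mu$, $Y\sim\nu$.

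\subsection{Design of the generator}

Let $\sigma(x)=x^+=\max(x,0)$, applied coordinatewise. A ReLU network of depth
$L$ and width $N$ is a map
\[
G=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0:\R^d\to\R,
\]
where the $A_l$ are affine and each of the $L$ hidden layers has $N$ units.

\begin{assumption}[Noise]\label{ass:noise}
The input $Z\sim\PP_z$ has a density on $\R^d$, and $\E\|Z\|<\infty$.
\end{assumption}

Since $G$ is piecewise affine, the generated scenario $\nabla G(Z)$ is defined
almost surely. Its law is denoted by $\PG$.

\section{Universal approximation by matching expectations}\label{sec:main}

\subsection{Matching finitely many expectations}

Both approximation theorems come from the following statement.

\begin{proposition}[Exact matching]\label{prop:match}
Let Assumption~\ref{ass:noise} hold, and let $h_1,\dots,h_m:\Omega\to\R$ be
$\PP_r$-integrable Borel functions, with $m\ge1$. There is a ReLU network $G$ of
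depth $\lceil\log_2(m+1)\rceil$ and width $3m$ such that $\PG$ is supported on at
most $m+1$ points of $\Omega$ and
\[
\E_{\PG}[h_i]=\E_{\PP_r}[h_i],\qquad i=1,\dots,m .
\]
\end{proposition}

The proof, in Appendix~\ref{app:match}, takes $G(z)=\max_j(y_j\cdot z+b_j)$. The
slopes $y_j$ are the scenarios, and the intercepts $b_j$ set their probabilities.

\subsection{Value-at-Risk and Expected Shortfall}

\begin{theorem}[VaR and ES with a network of fixed size]\label{thm:vares}
Let Assumption~\ref{ass:noise} hold, and let each $\Pi^k$ be $\PP_r$-integrable.
For every $\alpha\in(0,1)$ and $\eps>0$ there is a ReLU network $G$ of depth
$\lceil\log_2(3K+1)\rceil$ and width $9K$ such that, for all $k=1,\dots,K$,
\[
\bigl|\VaR(\Pi^k,\PG)-\VaR(\Pi^k,\PP_r)\bigr|<\eps,\qquad
\bigl|\ES(\Pi^k,\PG)-\ES(\Pi^k,\PP_r)\bigr|<\eps .
\]
\end{theorem}

Only the weights of the network depend on $\eps$. For each strategy, two values
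of the distribution function confine VaR to a short interval. The expected payoff
of a put struck at the true VaR then controls ES. Appendix~\ref{app:vares} gives
the computation.

\subsection{H\"older continuous risk measures}

\begin{assumption}[PnL moments]\label{ass:moment}
For some $\beta>1$, we have
$B:=\max_k\E_{\PP_r}\bigl[(1+|\Pi^k|)^\beta\bigr]<\infty$.
\end{assumption}

\begin{assumption}[Regularity of the risk measure]\label{ass:rho}
There are $C>0$ and $\kappa\in(0,1]$ such that
$|\rho(\mu)-\rho(\nu)|\le C\,\W(\mu,\nu)^\kappa$ for all laws $\mu,\nu$ on $\R$
with finite first moment.
\end{assumption}

\begin{theorem}[H\"older risk measures in any dimension]\label{thm:holder}
Let Assumptions~\ref{ass:noise}, \ref{ass:moment} and~\ref{ass:rho} hold. Given
$\eps>0$, put
\[
m=K(2J+1),\qquad
J=\Bigl\lfloor\frac{3B}{\beta-1}\Bigl(\frac C\eps\Bigr)^{1/\kappa}\Bigr\rfloor .
\]
There is a ReLU network $G$ of depth $\lceil\log_2(m+1)\rceil$ and width $3m$
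such that
\[
\bigl|\rho(\Pi^k,\PG)-\rho(\Pi^k,\PP_r)\bigr|<\eps,\qquad k=1,\dots,K .
\]
\end{theorem}

The proof, in Appendix~\ref{app:holder}, discretizes each of the $K$ scalar PnLs
separately. This is why $d$ does not enter the exponent. The order
$\eps^{-1/\kappa}$ for the number of scenarios cannot be improved.

\begin{example}[Number of scenarios]
Let $\PP_r$ be the uniform law $\lambda$ on $\Omega=[0,1]$, let $\Pi^1(p)=p$, and
let $\rho(\mu)=\W(\mu,\lambda)^\kappa$, so that $C=1$. If $\nu$ is supported on a
set $S$ of $n$ points, the points within distance $t$ of $S$ have
$\lambda$-measure at most $2nt$. Hence
\[
\W(\nu,\lambda)\ge\int_0^1\operatorname{dist}(x,S)\dd x
\ge\int_0^{1/(2n)}(1-2nt)\dd t=\frac1{4n},
\]
and an error below $\eps$ requires $n>\eps^{-1/\kappa}/4$.
\end{example}

\subsection{Recovering the original bounds}

\paragraph{Assumptions.}
Theorems~3.4 and~3.7 of \citet{cont} assume that the noise has a density and a
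finite second moment, which implies Assumption~\ref{ass:noise}. They also assume
that each $\Pi^k$ is $\ell_k$-Lipschitz and that $\PP_r$ has a finite moment of
order $\beta>1$. Since $|\Pi^k(p)|\le|\Pi^k(p_0)|+\ell_k\|p-p_0\|$ for a fixed
$p_0\in\Omega$, Assumption~\ref{ass:moment} follows, and so does integrability of
the PnLs. Assumption~\ref{ass:rho} is their hypothesis on $\rho$. Their
Theorem~3.4 further assumes that each PnL has a continuous density, positive at
its VaR, which we do not need.

\paragraph{Network size.}
The original conclusions are the same error bounds as ours, with depth
$\OO(\log\eps^{-\theta})$ and width $\OO(\eps^{-\theta\log2})$ as $\eps\to0$.
Table~\ref{tab} lists the values of $\theta$.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llccc}
\toprule
Criterion & Case & Original $\theta$ & Depth here & Width here\\
\midrule
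VaR & & $2$ & $\lceil\log_2(3K+1)\rceil$ & $9K$\\
ES & & $\beta'$ & $\lceil\log_2(3K+1)\rceil$ & $9K$\\
\midrule
$\rho$ & $d=1$, $\beta\le2$ & $\beta'/\kappa$
 & $\OO(\log\eps^{-1/\kappa})$ & $\OO(\eps^{-1/\kappa})$\\
$\rho$ & $d=1$, $\beta\ge2$ & $2/\kappa$
 & $\OO(\log\eps^{-1/\kappa})$ & $\OO(\eps^{-1/\kappa})$\\
$\rho$ & $d\ge2$, $1/d+1/\beta<1$ & $d/\kappa$
 & $\OO(\log\eps^{-1/\kappa})$ & $\OO(\eps^{-1/\kappa})$\\
$\rho$ & $d\ge2$, $1/d+1/\beta\ge1$ & $\beta'/\kappa$
 & $\OO(\log\eps^{-1/\kappa})$ & $\OO(\eps^{-1/\kappa})$\\
\bottomrule
\end{tabular}
\caption{Network sizes for a fixed target and fixed strategies, with
$\beta'=\beta/(\beta-1)$.}\label{tab}
\end{table}

In the first two rows our sizes are constant in $\eps$. In the last four,
$\theta=\max(2,d,\beta')/\kappa\ge2/\kappa$, so $\theta\log2>1/\kappa$ whether
the logarithm is binary or natural. Theorems~\ref{thm:vares}
and~\ref{thm:holder} therefore imply both original theorems in every case.

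\begin{remark}
The sampling bound for ES in \citet[Appendix~B.2]{cont} contains a term of order
$n^{-1/2}$. When $\beta>2$, that bound calls for a sample size $n$ of order
$\eps^{-2}$, rather than the stated $\eps^{-\beta'}$. Theorem~\ref{thm:vares}
shows that their stated network size is nevertheless valid in this range.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Universal approximation of tail risk for finitely many strategies reduces to
matching finitely many expectations. Like the original theorem, this is an
existence result for $\nabla G$ and gives no guarantee about training. It also
shows how little the benchmark figures determine: $3K+1$ weighted scenarios can
reproduce the VaR and ES of all $K$ strategies to any accuracy. This supports the
practice, followed by \citet{cont}, of validating a generator on strategies not
used in training.

\appendix
\section{Technical proofs}\label{app}

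We use the separation theorem in the following form
\citep[Theorem~11.3]{rock}. If a nonempty convex subset $S$ of a
finite-dimensional Euclidean space $V$ does not contain $0$, then some nonzero
$a\in V$ satisfies $a\cdot x\ge0$ for all $x\in S$. The set $S$ need not be
closed.

\subsection{Proof of Proposition \ref{prop:match}}\label{app:match}

\begin{proof}
\underline{Step 1: the scenarios.}
Let $H=(h_i-\E_{\PP_r}[h_i])_{i\le m}$. Among the Borel sets $A\subset\Omega$
with $\PP_r(A)=1$, choose one for which $V=\operatorname{span}H(A)$ has the
smallest dimension. Then $0$ lies in the convex hull of $H(A)$. Otherwise some
nonzero $a\in V$ would satisfy $a\cdot H\ge0$ on $A$. As $a\cdot H$ has mean
zero, the set $A\cap\{a\cdot H=0\}$ would have full measure and give a smaller
span.

We may therefore write
\[
\sum_{j=1}^n w_jH(y_j)=0,\qquad y_j\in\Omega,\quad w_j>0,\quad\sum_{j=1}^nw_j=1 .
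\]
Take $n$ minimal, so that the $y_j$ are distinct. If $n>m+1$, there is a nonzero
$c\in\R^n$ with $\sum_jc_j=0$ and $\sum_jc_jH(y_j)=0$. Replacing $w$ by $w-tc$,
where $t=\min_{c_j>0}w_j/c_j$, would then remove a point. Hence $n\le m+1$, and
the measure $\sum_jw_j\delta_{y_j}$ has the required expectations.

\medskip
\underline{Step 2: the intercepts.}
For $b\in\R^n$ let
\[
F(b)=\E\Bigl[\max_j(y_j\cdot Z+b_j)\Bigr]-\sum_jw_jb_j .
\]
This function is continuous, and is unchanged when the same constant is added to
every $b_j$. On the closed set $\{\max_jb_j=0\}$ we have
\[
F(b)\ge\sum_jw_j|b_j|-\E\Bigl[\max_j|y_j\cdot Z|\Bigr],
\]
which tends to infinity with $\|b\|$. Thus $F$ attains its minimum over $\R^n$.
Fix a minimizer $b$ and put $G(z)=\max_j(y_j\cdot z+b_j)$.

The slopes are distinct, so ties in this maximum occur only on finitely many
hyperplanes, which $Z$ avoids almost surely. Off these hyperplanes, $\nabla G$ is
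the slope of the unique largest term. The difference quotients of the maximum
with respect to $b_j$ are bounded by $1$, so dominated convergence gives
\[
0=\frac{\partial F}{\partial b_j}(b)=\PP_z(\nabla G=y_j)-w_j .
\]
That is, $\PG=\sum_jw_j\delta_{y_j}$.

\medskip
\underline{Step 3: the network.}
Let $L=\lceil\log_2(m+1)\rceil$, and repeat terms so that $G$ is a maximum of
$2^L$ affine functions. By the identity
$\max(x,y)=\sigma(x-y)+\sigma(y)-\sigma(-y)$, one hidden layer halves the number
of terms, using three units per pair. So $L$ hidden layers compute $G$, each with
at most $3\cdot2^{L-1}\le3m$ units. Units with zero weights bring every layer to
width $3m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:vares}}\label{app:vares}

\begin{proof}
Let $v_k=\VaR(\Pi^k,\PP_r)$, and apply Proposition~\ref{prop:match} to the $3K$
functions
\[
\one_{\{\Pi^k\le v_k-\alpha\eps\}},\qquad \one_{\{\Pi^k\le v_k\}},\qquad
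(v_k-\Pi^k)^+,\qquad k=1,\dots,K .
\]
Fix $k$ and drop it from the notation. Let $\PP$ be either $\PP_r$ or $\PG$, and
let $q$ be the quantile function of $\Pi$ under $\PP$. The inequalities
\[
\PP(\Pi\le v-\alpha\eps)<\alpha\le\PP(\Pi\le v)
\]
hold for $\PP_r$ by \eqref{eq:quantile}, and hence for $\PG$ by matching. By
\eqref{eq:quantile} again, $v-\alpha\eps<q(\alpha)\le v$. This proves the bound
for VaR.

Since $q\le v$ on $(0,\alpha]$, we have
\[
\E_{\PP}\bigl[(v-\Pi)^+\bigr]=\int_0^1(v-q(u))^+\dd u
=\alpha v-\alpha\,\ES(\Pi,\PP)+\int_\alpha^1(v-q(u))^+\dd u .
\]
The left side is the same for both measures. For both, the last integral lies in
$[0,\alpha\eps)$, because $q>v-\alpha\eps$ on $[\alpha,1)$. The two values of ES
therefore differ by less than $\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:holder}}\label{app:holder}

\begin{proof}
Set $\eta=(\eps/C)^{1/\kappa}/(3B)$ and $g(x)=\int_0^x(1+|t|)^{-\beta}\dd t$. The
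function $g$ is continuous and strictly increasing. Let $s(x)$ be the point
between $0$ and $x$ for which $g(s(x))$ is $g(x)$ rounded toward zero to a
multiple of $\eta$. Since $|g|<1/(\beta-1)$, the monotone function $s$ takes at
most $2J$ nonzero values. Between $0$ and $x$ we have $g'\ge(1+|x|)^{-\beta}$, so
\begin{equation}\label{eq:round}
|x-s(x)|\le\eta\,(1+|x|)^\beta,\qquad x\in\R .
\end{equation}

Apply Proposition~\ref{prop:match} to the functions $(1+|\Pi^k|)^\beta$ and
$\one_{\{s(\Pi^k)=t\}}$, where $k=1,\dots,K$ and $t$ runs over the nonzero values
of $s$. There are at most $m$ of them, and we repeat one if there are fewer. Then
$s(\Pi^k)$ has the same law $\nu_k$ under $\PP_r$ and $\PG$. Under both measures,
\eqref{eq:round} gives $\E|\Pi^k-s(\Pi^k)|\le\eta B$. Hence
\[
\W(\Pi^k\#\PG,\Pi^k\#\PP_r)\le\W(\Pi^k\#\PG,\nu_k)+\W(\nu_k,\Pi^k\#\PP_r)
\le2\eta B<(\eps/C)^{1/\kappa},
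\]
and Assumption~\ref{ass:rho} gives the result.
\end{proof}

\end{document}
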